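# Bandit Optimal Transport with Sobolev Costs: Minimax Exponents and a Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bandit optimal transport, an agent repeatedly couples two known measures on $[0,1]^d$ and sees only a noisy value of the total cost. For costs of Sobolev smoothness $s=qd$, Croissant (2026) states the regret bound $\tilde O(T^{(q+4)/(2q+4)})$. We obtain a strictly smaller exponent for every $q>2$, every $d$ and arbitrary marginals, and we show that the stated exponent is unattainable for $q<2$. In every dimension, the minimax exponent equals $(2q+5)/(4q+4)$ on a range of smoothness extending past $q=2$. For marginals on the line we determine it at every smoothness, and it changes form at $s=(13+\sqrt{73})/4$. The main tool is a decomposition of near-optimal plans into a part that can be made sparse and a part carried by a set of codimension almost one.

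## 1 Introduction

A stochastic bandit asks an agent to minimise an unknown objective from noisy evaluations while paying for each of them. When the objective is linear in dimension $N$ and there are $e^m$ actions, phased experimental design has regret of order $\sqrt{NmT}$, up to logarithms (Lattimore et al., 2020). In a Hilbert space, an effective dimension replaces $N$ (Camilleri et al., 2021; Li and Scarlett, 2022). In the usual kernel bandit, actions are points of a cube, so $m$ is logarithmic in the precision.

Optimal transport is different. Its actions are measures, and both $N$ and $m$ grow polynomially with the precision. Croissant (2026) formulated this bandit problem for general costs and proposed an optimistic algorithm with an entropic penalty. The worst-case guarantee of that paper (Theorem 5.3) is

$$\tilde O\big(T^{\frac{q+4}{2q+4}}\big),$$

for costs whose squared coefficients beyond rank $n$, in a known basis, sum to $O(n^{-q})$. For the Sobolev space $H^s$ on $[0,1]^{2d}$, this means $q=s/d$. No non-parametric lower bound is given there, which leaves the question:

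> *how fast can a transport plan be learned when the cost is only known to be smooth?*

The answer depends on a trade-off specific to transport. A smooth cost can give its near-optimal plans a large $N$ or a large $m$, but increasing one reduces the other.

### 1.1 Contributions

**1)** We prove a regret bound whose exponent is strictly below $(q+4)/(2q+4)$ for every $q>2$ and every $d$ (Theorem 4.1). For $q>1$ it requires nothing of the marginals.

**2)** We prove two lower bounds (Theorem 5.1). The first shows that the exponent $(2q+5)/(4q+4)$ is optimal up to a smoothness $s_d>2d$. It also shows that the earlier bound cannot hold for $q<2$.

**3)** For $d=1$ our bounds match at every smoothness. The minimax regret is $T^{\rho^\star+o(1)}$, where

$$\rho^\star=\begin{cases}\dfrac{2s+5}{4s+4},&1<s\le\frac{13+\sqrt{73}}4,\\[2mm]\dfrac{2s^2+7s-14}{4s^2+6s-16},&s\ge\frac{13+\sqrt{73}}4.\end{cases}\tag{1}$$

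We also determine the best exponent that depends on $q$ alone (Corollary 5.2). For $d\ge2$ and $s>s_d$, a gap remains between our bounds, which we quantify.

### 1.2 Organisation

Section 2 sets up the problem and Section 3 builds the algorithm. Sections 4 and 5 give the upper and lower bounds. Complete proofs are in the appendices.

## 2 Preliminaries

### 2.1 The optimal transport problem

Let $\mathcal X=[0,1]^d\times[0,1]^d$, with points $z=(x,y)$. Let $\Pi(\mu,\nu)$ be the set of couplings, or plans, of two probability measures on $[0,1]^d$. Write $\langle c|\pi\rangle=\int c\,d\pi$ and

$$\operatorname{gap}_c(\pi)=\langle c|\pi\rangle-\min_{\pi'\in\Pi(\mu,\nu)}\langle c|\pi'\rangle .$$

For continuous $c$, Kantorovich duality (Santambrogio, 2015, Ch. 1) provides continuous $c$-conjugate potentials $\phi,\psi$. The function $g(x,y)=c(x,y)-\phi(x)-\psi(y)$ then satisfies

$$0\le g\le4\|c\|_\infty\ \text{ on }\mathcal X,\qquad\operatorname{gap}_c(\pi)=\langle g|\pi\rangle.\tag{2}$$

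### 2.2 The bandit problem

The agent knows $\mu$ and $\nu$. At round $t$ it plays $\pi_t\in\Pi(\mu,\nu)$ and observes $\langle c^*|\pi_t\rangle+\xi_t$. Its regret is $\mathcal R_T=\sum_{t\le T}\operatorname{gap}_{c^*}(\pi_t)$. Croissant (2026) adds $\sum_t\xi_t$ to this quantity, which changes none of our rates.

Let $\mathcal F_s$ be the set of continuous functions on $\mathcal X$ with $\|c\|_{H^s(\mathcal X)}\le1$.

**Assumption 2.1.** The cost $c^*$ belongs to $\mathcal F_s$, and the noise is conditionally $\sigma^2$-sub-Gaussian. Both $s$ and $\sigma$ are known.

**Assumption 2.2.** Either $s>d$, or $d/2<s\le d$ and both marginals have bounded densities.

Earlier work on unknown transport costs includes the parametric semi-discrete model of Zhu and Ryzhov (2023). Finite matchings belong to the theory of combinatorial bandits (Cohen et al., 2017). We know of no non-parametric rate for the present problem that improves on Croissant's.

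**Constants.** Fix a small $\eta>0$. The letter $C$ denotes constants depending only on $s,d,\sigma,\eta$ and, if $s\le d$, on the density bound. Given a precision $\varepsilon$, the letter $K$ denotes quantities of the form $C\log^C(1/\varepsilon)$. Both may change between occurrences.

**Exponents.** Put $\rho(\gamma)=(1+\gamma)/(2+\gamma)$ and

$$\gamma_0=\frac{6d}{2s-d},\qquad\gamma_+=\frac{4d(2ds-5d+2)}{d(s-2)(2s-1)+4(s-d)},\qquad\gamma_-=\frac{4d(2s-3)}{2s^2-s-2d}.$$

Set $\bar\gamma=\gamma_0$ if $s<d+2$, and $\bar\gamma=\max(\gamma_0,\gamma_+)$ otherwise. In this notation the earlier exponent is $\rho(4d/s)$.

## 3 Algorithmic Design

The algorithm halves a tolerance in each phase. It has three ingredients:

**1)** a spline representation that applies to singular plans;

**2)** a reduction of all near-optimal plans to a few finite families;

**3)** a separate experimental design for each family.

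### 3.1 Spline representation of actions

A *cube* is a dyadic cube of $[0,1]^d$, and a *box* is a product of two cubes of equal side. We assign boundaries so that the cubes of each side form a partition.

Fix an integer $n_0>s+3$. Let $b_\iota$ range over the tensor B-splines of order $n_0$ on $\mathcal X$ with knot spacing $t_\iota\in\{1,\frac12,\frac14,\dots\}$, called the *scale*. The splines of scale $t$ are non-negative, sum to one, and have Hessians bounded by $Ct^{-2}$. On each box of side $t$ they are polynomials of coordinate degree less than $n_0$, and at most $C$ of them are non-zero. Each is non-zero on at most $C$ such boxes, whose union we call its support.

By DeVore and Popov (1988, §§4–5), every $c\in\mathcal F_s$ has an expansion

$$c=\sum_\iota\theta_\iota\,t_\iota^{s-d}\,b_\iota,\qquad\|\theta\|_2\le C.$$

The partial sums over scales are local quasi-interpolants, so they converge uniformly for continuous $c$. Define

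$$\Phi(\tau)=\big(t_\iota^{s-d}\langle b_\iota|\tau\rangle\big)_\iota,\qquad\text{so that}\qquad\langle c|\tau\rangle=\theta\cdot\Phi(\tau).$$

We call $\langle b_\iota|\tau\rangle$ a *moment* of $\tau$.

Every plan satisfies $\|\Phi(\pi)\|_2\le C$. For $s>d$ this follows from the partition of unity. With bounded densities, moments of scale $t$ are at most $Ct^d$, so that scale contributes norm at most $Ct^{s-d/2}$.

### 3.2 Reduction of the near-optimal plans

Define

$$\mathcal A(c,\Delta)=\{\pi:\operatorname{gap}_c(\pi)\le\Delta\},\qquad\mathcal B(c,\Delta)=\mathcal A(c,\Delta)-\mathcal A(c,\Delta).$$

The second set is convex and symmetric. Call $\varepsilon$ *admissible* if $\varepsilon=h_0^{s-d/2}$ for a sufficiently small dyadic number $h_0$.

**Proposition 3.1.** *Under Assumption 2.2, let $\varepsilon$ be admissible, $c\in\mathcal F_s$ and $\Delta\ge\varepsilon$. There are at most $K$ non-empty finite families $\mathcal D_k\subset\mathcal B(c,\Delta)$, and integers $D_k\ge1$, with the following properties.*

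*(i) The set $\Phi(\mathcal D_k)$ lies within $C\varepsilon$ of a subspace of dimension at most $D_k$, and*
$$D_k\log(2|\mathcal D_k|)\le K\varepsilon^{-\bar\gamma-2\eta}.$$

*(ii) For every $\theta\in\ell_2$,*
$$\sup_{\tau\in\mathcal B(c,\Delta)}|\theta\cdot\Phi(\tau)|\le K\Big(\varepsilon\|\theta\|_2+\max_k\max_{\tau\in\mathcal D_k}|\theta\cdot\Phi(\tau)|\Big).$$

This is the central result, proved in Appendices A–C. Where a sublevel set of $g$ is thick, the cost is nearly additive, and a plan can be rearranged onto few boxes. The rest of the sublevel set meets few boxes, so it has small dimension. Allowing more boxes in the rearrangement makes the rest thinner, and the families $\mathcal D_k$ follow this trade-off.

### 3.3 Estimation on one family

To *query* $\tau=\pi-\pi'$, we play both plans and subtract the observations.

**Lemma 3.2.** *Let $\mathcal D$ be a finite set of differences of plans, with $\Phi(\mathcal D)$ within $C\varepsilon$ of a subspace of dimension at most $D$, where $D\ge1$. Using $\lceil D\varepsilon^{-2}\log(2|\mathcal D|/\delta)\rceil$ queries from $\mathcal D$, one can estimate all $\langle c^*|\tau\rangle$, $\tau\in\mathcal D$, within $K_0\varepsilon$ with probability at least $1-\delta$. Here $K_0=C\log(1/\varepsilon)$.*

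The procedure, given in Appendix D, is the maximum-variance sampling of Vakili et al. (2021a).

### 3.4 Algorithm

Fix a sequence that is dense in $\mathcal F_s$ for the uniform norm. Fix a constant $\Delta_0\ge8\sup_{c\in\mathcal F_s,\pi}|\langle c|\pi\rangle|$ and a sufficiently large constant $C_1$.

**Algorithm 1.** Set $\hat c_0=0$. For $i=0,1,\dots$:

1. Set $\Delta_i=2^{-i}\Delta_0$. Let $\varepsilon_i$ be the largest admissible number below $\Delta_i^{1+\eta}/C_1$.
2. Build the families of Proposition 3.1 for $(\hat c_i,\Delta_i,\varepsilon_i)$.
3. Apply Lemma 3.2 to each family, playing only plans in $\mathcal A(\hat c_i,\Delta_i)$. Divide the failure probability $\delta/(i+2)^2$ equally among the families.
4. Let $\hat c_{i+1}$ be the first cost in the dense sequence that matches all these estimates within $2K_0\varepsilon_i$. If there is none, keep $\hat c_i$.

There are countably many states $(i,\hat c_i)$, so these choices are measurable.

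## 4 Worst-case Regret Bounds

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, let $\eta'>0$ and $\delta\in(0,1)$. If $\eta$ is small enough in terms of $\eta',s,d$, then with probability at least $1-\delta$ Algorithm 1 satisfies*

$$\mathcal R_T\le C\,T^{\rho(\bar\gamma)+\eta'}\log(2/\delta)\qquad\text{for all }T.$$

*Proof.* The plans of phase $i$ have true gap at most $3\Delta_i/2$. Proposition 3.1 and Lemma 3.2 bound the length of the phase. Appendix D gives the details. ∎

For $s\ge d+2$, clearing denominators shows that $\gamma_+<4d/s$. Also, $\gamma_0<4d/s$ exactly when $s>2d$. Hence

$$\rho(\bar\gamma)<\frac{q+4}{2q+4}\qquad\text{for all }q>2\text{ and all }d.$$

For $s\ge d+2$, the inequality $\gamma_+\le\gamma_0$ is equivalent to

$$2ds^2-(4d^2+5d+4)s+10d^2+2d\le0 .$$

This quadratic is negative at $s=d+2$ and at $s=2d$. Let $s_d>2d$ be its larger root, so that $s_1=(13+\sqrt{73})/4$ and $s_2=11/2$. For $s\le s_d$, the exponent of Theorem 4.1 is

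$$\rho(\gamma_0)=\frac{2s+5d}{4s+4d}.$$

## 5 Lower Bounds and Minimax Exponents

### 5.1 Two families of hard costs

**Theorem 5.1.** *Let the noise be i.i.d. $\mathcal N(0,\sigma^2)$, and let $T\ge1$.*

*(i) For $s>0$ and uniform marginals, every algorithm satisfies*
$$\sup_{c^*\in\mathcal F_s}\mathbb E\mathcal R_T\ge C^{-1}T^{\frac{2s+5d}{4s+4d}}.$$

*(ii) For $s\ge2d+\frac12$, there are marginals for which every algorithm satisfies*
$$\sup_{c^*\in\mathcal F_s}\mathbb E\mathcal R_T\ge C^{-1}T^{\rho(\gamma_-)}.$$
*Both marginals are uniform if $d=1$. If $d\ge2$, the second is singular and depends on $T$.*

*Proof.* The first family hides one cheap destination for each source cube. The second uses an oscillating cost to force many independent binary decisions on small masses. See Appendix E. ∎

For $s>d$, let $\mathfrak R_T$ be the minimax expected regret over $\mathcal F_s$ with this noise, maximised over the marginals. Put $\rho^\star(s,d)=\limsup_T\log\mathfrak R_T/\log T$.

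**Corollary 5.2.**

*(a) For $d<s\le s_d$, we have $\mathfrak R_T=T^{\frac{2s+5d}{4s+4d}+o(1)}$.*

*(b) For $d=1$ and every $s>1$, we have $\mathfrak R_T=T^{\rho^\star+o(1)}$ with $\rho^\star$ given by (1).*

*(c) For every $q>1$,*
$$\sup_{d\ge1}\rho^\star(qd,d)=\max\Big\{\frac{2q+5}{4q+4},\ \frac{q+4}{2q+4}\Big\}.$$
*For $q>2$, no dimension attains this supremum.*

*Proof.* Take $\delta=1/(2T)$ in Theorem 4.1 and compare with Theorem 5.1. This gives (a). For (b), note that $\gamma_-=\gamma_+$ when $d=1$. For (c), use (a) when $q\le2$. When $q>2$, let $d\to\infty$ in

$$\frac{4d}s\Big(1-\frac2{2s-1}\Big)\le\gamma_-\le\bar\gamma<\frac{4d}s\qquad(s\ge2d+\tfrac12).\qquad∎\tag{3}$$

For uniform marginals, the rate in (a) extends to all $s>d/2$, and sublinear minimax regret is impossible for $s\le d/2$. Moreover, $\gamma_->\gamma_0$ as soon as $s\ge2d+4$. Thus, in every dimension, formula (a) stops holding somewhere between $s=2d$ and $s=2d+4$.

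### 5.2 Relation to the basis decay assumption

Theorem 5.3 of Croissant (2026) assumes that the squared coefficients of $c^*$ beyond rank $n$ sum to at most $n^{-q}\|c^*\|_2^2$. For the trigonometric basis ordered by frequency, this bounds the $H^s$ norm for every $s<qd$. Our exponents are continuous in $s$, so Theorem 4.1 applies to that class.

Conversely, the costs used for Theorem 5.1(i) are smooth and supported inside $\mathcal X$. Let $f$ be a smooth compactly supported function equal to one on $\mathcal X$. Orthonormalise the sequence that starts with $f$ and then interleaves the trigonometric system of $\mathcal X$ with a basis of $L^2(\mathbb R^{2d}\setminus\mathcal X)$. In this basis the hard costs have tails at most $Cn^{-q}$. Adding a fixed large multiple of $f$ makes them satisfy the decay assumption exactly, without changing any gap. For $q>1$ they are also uniformly Hölder.

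Since $(2q+5)/(4q+4)>(q+4)/(2q+4)$ for $q<2$, the earlier bound cannot hold as stated in that range. Its proof uses $d\pi/d(\mu\otimes\nu)\le1$ for entropic plans (Appendix C.2 there), an inequality that only the product plan satisfies. None of our proofs relies on that paper's results.

## 6 Conclusion

We have determined the minimax exponent of bandit optimal transport for all Sobolev costs on the line, and up to smoothness $s_d>2d$ in every dimension. For $d\ge2$ and $s>s_d$ the exact exponent remains open, although (3) confines it to a narrow interval. Closing this gap seems to require a finer description of the near-optimal set than codimension one.

Our algorithm needs to know $s$, loses a factor $T^{\eta'}$, and is not claimed to be computationally efficient. The analysis uses the locality of Sobolev smoothness, so it does not cover coefficient decay in an arbitrary basis.

## References

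- Auer, Cesa-Bianchi, Freund, Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Camilleri, Katz-Samuels, Jamieson (2021). High-dimensional experimental design and kernel bandits. arXiv:2105.05806.
- Carlier, Duval, Peyré, Schmitzer (2017). Convergence of entropic schemes for optimal transport and gradient flows. *SIAM J. Math. Anal.*
- Carlier, Pegon, Tamanini (2023). Convergence rate of general entropic optimal transport costs. arXiv:2206.03347.
- Cohen, Hazan, Koren (2017). Tight bounds for bandit combinatorial optimization. arXiv:1702.07539.
- Croissant (2026). Linear bandits beyond inner product spaces, the case of bandit optimal transport. *ICML*; arXiv:2502.07397.
- DeVore, Popov (1988). Interpolation of Besov spaces. *Trans. AMS* 305, 397–414.
- Dunagan, Vempala (2004). Optimal outlier removal in high-dimensional spaces. *J. Comput. Syst. Sci.*
- Katz-Samuels, Jain, Karnin, Jamieson (2020). An empirical process approach to the union bound. *NeurIPS*.
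- Lattimore, Szepesvári, Weisz (2020). Learning with good feature representations in bandits and in RL with a generative model. arXiv:1911.07676.
- Li, Scarlett (2022). Gaussian process bandit optimization with few batches. *AISTATS*.
- McCann, Pass, Warren (2012). Rectifiability of optimal transportation plans. arXiv:1003.4556.
- Santambrogio (2015). *Optimal Transport for Applied Mathematicians*. Birkhäuser.
- Shamir (2013). On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*.
- Vakili, Bouziani, Jalali, Bernacchia, Shiu (2021a). Optimal order simple regret for Gaussian process bandits. *NeurIPS*.
- Vakili, Khezeli, Picheny (2021b). On information gain and regret bounds in Gaussian process bandits. *AISTATS*.
- Wongkew (1993). Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.* 159.
- Yomdin (2011). Remez-type inequality for discrete sets. *Israel J. Math.*
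- Zhu, Ryzhov (2023). Semidiscrete optimal transport with unknown costs. arXiv:2310.00786.

## Appendix A. Scales

We assume $s>d$ until Appendix C.3. Let $\varepsilon=h_0^{s-d/2}$ be admissible and put $\beta=\min(2,s-d)$. For $k\ge0$, define

$$w_k=2^{-k}h_0,\quad m_k=w_k^{-d},\quad h_k^{s-d}=\varepsilon\sqrt{m_k},\quad r_k^{s-\beta}=\varepsilon w_k^{-\beta},\quad N_k=r_k^{-1}h_k^{1-2d}.$$

This is consistent at $k=0$, and $w_k\le h_0\le h_k$. Let $k^*$ be the first $k$ with $N_k\le m_k$.

**Lemma A.1.** *For $k\le k^*$, we have $r_k\le C$, and $m_0^3$, $m_k^2$ and $m_kN_k$ are all at most $C\varepsilon^{-\bar\gamma}$. In particular, $k^*\le K$.*

*Proof.* First, $m_0^3=\varepsilon^{-\gamma_0}$. Also $r_0^{s-\beta}=h_0^{s-\beta-d/2}$, so $h_0\le r_0\le1$ and $N_0\le m_0^2$.

If $m_k=\varepsilon^{-u}$, then $N_k=\varepsilon^{-F(u)}$, where

$$F(u)=\frac{(2d-1)(2-u)}{2(s-d)}+\frac{1-\beta u/d}{s-\beta}.$$

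Let $u^*$ be the fixed point of this decreasing function. Then $m_{k^*}\le\max(m_0,2^d\varepsilon^{-u^*})$.

Since $\beta\le2$, we have $2\beta(d-1)\le d(2d-1)$. Together with $s-d\ge\beta$, this gives $F(d/\beta)\le d/\beta$. Thus $u^*\le d/\beta$, and so $r_k\le C$ for $k\le k^*$.

If $\beta=2$, solving for the fixed point gives $2u^*=\gamma_+$. If $\beta=s-d<2$, then $\gamma_0/2=3d/(d+2\beta)$ and

$$(d+2\beta)F(\gamma_0/2)=4d-1-\frac{d(2d-1)}{2\beta}-\frac\beta d\le3d,$$

so $2u^*\le\gamma_0$. In both cases $m_{k^*}^2\le C\varepsilon^{-\bar\gamma}$.

Finally, $m_kN_k$ is a geometric sequence, so it is at most $\max(m_0^3,m_{k^*}^2)$ for $k\le k^*$. ∎

## Appendix B. Geometry of the Near-optimal Set

### B.1 Two facts about polynomials

We use the following consequence of Wongkew's (1993) volume bound.

**(W)** The zero set of a non-zero polynomial of degree at most $n$ on $[0,1]^D$ meets at most $C(n,D)B^{D-1}$ closed cells of the grid of mesh $1/B$.

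Write $\square p(z,z')=p(x,y)+p(x',y')-p(x,y')-p(x',y)$. Part (a) below is a discrete Remez inequality of the kind proved by Yomdin (2011). The cone argument in (b) adapts that of McCann et al. (2012).

**Lemma B.1.** *There is $C_0=C_0(n_0,d)$ such that, for each power of two $B\ge2$, some finite $C_B$ has the following properties for polynomials $p$ of coordinate degree less than $n_0$.*

*(a) If $p$ is defined on $[0,1]^d$ and $|p|\le1$ somewhere in each of more than $C_0B^{d-1}$ cubes of side $1/B$, then $\|p\|_\infty\le C_B$.*

*(b) Suppose that $\Gamma\subset\mathcal X$ meets more than $M_B:=C_0B^{2d-1}\log_2B$ boxes of side $1/B$, and that $\square p\le1$ on $\Gamma\times\Gamma$. Then $|p(x,y)-p(x,0)-p(0,y)+p(0,0)|\le C_B$ on $\mathcal X$.*

*Proof.* (a) If no $C_B$ exists, normalise a sequence of counterexamples and pass to a subsequence with the same cubes. The limit is a non-zero polynomial with a zero in each closed cube. This contradicts (W).

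(b) Subtracting the additive part of $p$ does not change $\square p$. If no $C_B$ exists, the same compactness argument gives a polynomial $p$ with $H=\nabla_x\nabla_yp\not\equiv0$, and a set $\Gamma$ meeting more than $M_B$ closed boxes, with $\square p\le0$ on $\Gamma\times\Gamma$.

Let $\Theta$ be the product of all non-zero polynomials among the $H_{ij}$ and the $H_{ij}\pm H_{i'j'}$. Consider a closed box $W$, of side $t\ge1/B$, on which $\Theta$ has no zero. All these polynomials have constant sign on $W$. So one entry $H_{ij}$ has a constant sign $\varsigma\in\{-1,1\}$ and dominates all entries in absolute value throughout $W$. We have

$$\square p(z,z')=\int_0^1\!\!\int_0^1(x'-x)^\top H\big(x+u(x'-x),\,y+v(y'-y)\big)(y'-y)\,du\,dv .$$

This is positive when $z\ne z'$ are in $W$ and $z'-z$ lies in a cone around $(e_i,\varsigma e_j)$, whose aperture depends only on $d$. Hence $\Gamma\cap W$ lies in a Lipschitz graph over a hyperplane. It meets at most $C(Bt)^{2d-1}$ closed boxes of side $1/B$.

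By (W), there are at most $Ct^{1-2d}$ maximal boxes $W$ of side $t$. The part of $\mathcal X$ that these boxes do not cover lies in $CB^{2d-1}$ boxes of side $1/B$. Summing over $t$, the set $\Gamma$ meets at most $CB^{2d-1}\log_2B$ closed boxes. These constants depend only on $n_0$ and $d$, so a large $C_0$ gives a contradiction. ∎

### B.2 A thin set and few labels

**Lemma B.2.** *Let $c\in\mathcal F_s$, let $g$ be as in (2), and let $\ell\ge\varepsilon$ and $k\le k^*$. The set $S=\{g\le\ell\}$ has a Borel subset $Z_{\ell,k}$ with the following properties.*

*(a) For dyadic $h\in[w_k,1]$, it meets at most $K\varepsilon^{-\eta}r_k^{-1}h^{1-2d}$ boxes of side $h$.*

*(b) On $S\setminus Z_{\ell,k}$ there are Borel labels $P,Q$, each taking at most $Km_k$ values. They determine the cubes of side $w_k$ containing $x$ and $y$, respectively. Moreover,*

$$P(z')=P(z)\ \text{ and }\ Q(z'')=Q(z)\quad\Longrightarrow\quad g(x',y'')\le K\ell .$$

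*Proof.* Write $w=w_k$ and $r=r_k$.

**Step 1: polynomial approximation.** Call a spline *large* if its coefficient in $c$ exceeds $\ell\max(1,t_\iota/w)^2$ in absolute value. Since $\|\theta\|_2\le C$ and $\beta\le2$, the number of large splines of scale $t$ is at most

$$C\varepsilon^{-2}t^{2(s-d)}\max(1,t/w)^{-2\beta}.$$

For $t\ge w$ this equals $Ct^{-2d}(t/r)^{2(s-\beta)}$, which is non-decreasing in $t$. Below $w$ it decays geometrically.

Call a box of side $t\ge w$ *clean* if it meets the support of no large spline of scale less than $t$. Sub-boxes of clean boxes are clean. Since $2(s-\beta)\ge1$, the number of unclean boxes of side $t$ is at most

$$Kt^{-2d}\min\{1,(t/r)^{2(s-\beta)}\}\le Kr^{-1}t^{1-2d}.\tag{4}$$

As $r\le C$, the right side also bounds the number of maximal clean boxes of side $t$.

The terms of $c$ that are not large and have scale at least $w$ have total Hessian at most $K\ell/w^2$. Those of smaller scale have total size at most $\sum_t\min(\ell,Ct^{s-d})\le K\ell$. So there is $\Lambda=K\ell/w^2\ge\ell/w^2$ such that, on every clean box of side $t$,

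$$c=p+f+e,\qquad|e|\le\Lambda w^2,\qquad\|\nabla^if\|_\infty\le\Lambda t^{2-i}\quad(i=0,1,2).\tag{5}$$

Here $p$ is a polynomial. It consists of the large terms and an affine Taylor polynomial of the part with bounded Hessian.

**Step 2: the thin set.** Write $M_B=B^{2d-1+\eta_B}$, so that $\eta_B\to0$ as $B\to\infty$. By Lemma A.1, we can fix $B=B(s,d,\eta)$ so that $w^{-\eta_B}\le C\varepsilon^{-\eta}$.

Call a clean box of side $t\ge w$ *rich* if $S$ meets more than $M_B$ of its sub-boxes of side $t/B$. Let $Z_{\ell,k}$ consist of the points of $S$ that lie in no rich box.

A box that meets $Z_{\ell,k}$ is not rich. By repeated subdivision, within a clean box of side $t\ge h$, the set $Z_{\ell,k}$ meets at most $C(t/h)^{2d-1+\eta_B}$ boxes of side $h$. Sum over the maximal clean boxes and add the unclean boxes of side $h$. By (4), this proves (a).

**Step 3: rich boxes share their additive parts.** Let $I\times J$ be rich, of side $t$. For $z,z'\in S\cap(I\times J)$, we have $\square c=\square g\le2\ell$, and so $\square p\le C\Lambda t^2$. After rescaling, Lemma B.1(b) gives

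$$p=p_1(x)+p_2(y)+p_{12}(x,y),\qquad|p_{12}|\le C\Lambda t^2 .$$

Shift $p_1$ by a constant so that $\inf_I(p_1-\phi)=0$. For $(x,y)\in S\cap(I\times J)$, compare $g(x,y)\le\ell$ with $g(x',y)\ge0$ for all $x'\in I$. This gives

$$0\le(p_1-\phi)(x)\le C\Lambda t^2.\tag{6}$$

The *$x$-type* of the box consists of $I$ and the set of its sub-cubes of side $t/B$ that contain such an $x$. There are more than $C_0B^{d-1}$ of these sub-cubes.

Take two rich boxes of the same $x$-type, with normalised polynomials $p_1,p_1'$. By (6), each listed sub-cube contains a point where $p_1-p_1'\le C\Lambda t^2$, and a point where $p_1-p_1'\ge-C\Lambda t^2$. By continuity it contains a point where both hold. Lemma B.1(a) then gives $|p_1-p_1'|\le C\Lambda t^2$ on all of $I$.

Choose one such polynomial $u_G$ for each $x$-type $G$. In the same way, choose $v_{G'}$ for each $y$-type $G'$. All norms on polynomials of bounded degree are equivalent. Therefore, on every rich box of types $G,G'$,

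$$c=u_G(x)+v_{G'}(y)+\tilde f+e,\qquad\|\nabla\tilde f\|_\infty\le C\Lambda t,\quad\|\nabla^2\tilde f\|_\infty\le C\Lambda,\tag{7}$$

where additive constants are absorbed in $\tilde f$.

**Step 4: the labels.** Assign each $z\in S\setminus Z_{\ell,k}$ to the largest rich box containing it. Put $\zeta(z)=\nabla_x\tilde f(z)$ and $\phi_G=\phi-u_G$. Use $g(x',y)-g(z)\ge-\ell$ in (7), and enlarge $\Lambda$ by a constant factor. This gives

$$\phi_G(x')-\phi_G(x)\le\zeta(z)\cdot(x'-x)+\Lambda(|x'-x|^2+w^2)\qquad(x'\in I).\tag{8}$$

Let $P(z)$ record the type $G$, the cube of side $w$ containing $x$, and the cell containing $\zeta(z)$ in a grid of mesh $\Lambda w$. Define $Q$ symmetrically.

If $P(z')=P(z)$, then (8), applied at $z'$, yields

$$\zeta(z)\cdot(x'-x)-\phi_G(x')+\phi_G(x)\le C\Lambda w^2.$$

The analogous inequality holds for $y''$ when $Q(z'')=Q(z)$. Taylor expansion of (7) in the box of $z$ now gives $g(x',y'')\le g(z)+C\Lambda w^2\le K\ell$.

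To count the labels we use Minty's change of variables, as in McCann et al. (2012). Put $\omega(z)=3x-\zeta(z)/\Lambda$. For two points of the same $x$-type, adding their inequalities (8) gives

$$(\omega(z)-\omega(z'))\cdot(x-x')\ge|x-x'|^2-2w^2 .$$

So $|\omega(z)-\omega(z')|\le w$ implies $|x-x'|\le2w$ and $|\zeta(z)-\zeta(z')|\le7\Lambda w$. For a type of side $t$, the range of $\omega$ has diameter at most $Ct$. That type therefore uses at most $C(t/w)^d$ labels. There are at most $2^{B^d}t^{-d}$ types of side $t$. Summing over dyadic $t\ge w$ gives at most $Kw^{-d}=Km_k$ labels. ∎

## Appendix C. Proof of Proposition 3.1

Call a spline, or its moment, *coarse* if its scale is at least $h_0$.

### C.1 Sparse rearrangements

Let $\alpha$ be a finite positive measure on $\mathcal X$, with Borel labels $P,Q$ that take at most $n$ values. Suppose that they determine the cubes of side $h_0$ containing $x$ and $y$. Let $\mu_P$ be the conditional law of $x$ given the label $P$, and define $\nu_Q$ likewise. The *block approximation* of $\alpha$ is

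$$\bar\alpha=\sum_{P,Q}\alpha(P,Q)\,\mu_P\otimes\nu_Q .$$

This construction is due to Carlier et al. (2017), and its second-order accuracy was used by Carlier et al. (2023). We need to preserve higher moments as well.

A *sparse rearrangement* of $\alpha$ is a positive measure that has the marginals of $\alpha$, is absolutely continuous with respect to $\bar\alpha$, and is carried by at most $Kn$ boxes of side $h_0$.

**Lemma C.1.** *There is $L\le K$, independent of $\alpha$, and there are convex combinations $\alpha',\alpha''$ of sparse rearrangements, such that every coarse moment of $\alpha-\alpha'-L(\alpha''-\alpha')$ has absolute value at most $\varepsilon^2\alpha(\mathcal X)$.*

*Proof.* Put $\kappa=\varepsilon^3$. Rescale the cube of side $h_0$ containing $x$ to $[0,1]^d$. Let $M(x)\in[0,1]^D$, with $D=n_0^d$, list the monomials of coordinate degree less than $n_0$ in these coordinates, rounded down to multiples of $\kappa$.

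**Step 1: removing outliers.** This step follows an idea of Dunagan and Vempala (2004). Let $\lambda$ be a probability law on the finitely many values of $M$, and put $L_0=2D\log(1+D\kappa^{-2})$. Over subsets $E$ of its support and over $a\in[0,1]^D$, minimise

$$\log\det\Big(\mathrm{Id}+\kappa^{-2}\sum_{v\in E}\lambda(v)(v-a)(v-a)^\top\Big)+L_0\lambda(E^c).$$

The full support gives a value at most $L_0/2$, so a minimiser has $\lambda(E)\ge1/2$. We may take $a$ to be the conditional mean on $E$. Let $\Sigma$ be the conditional covariance.

Deleting $v$ from $E$ lowers the log-determinant by at least $\lambda(v)(v-a)^\top(\kappa^2\mathrm{Id}+\lambda(E)\Sigma)^{-1}(v-a)$. Minimality therefore implies

$$(v-a)^\top(\Sigma+\kappa^2\mathrm{Id})^{-1}(v-a)\le L_0\qquad(v\in E).\tag{9}$$

Apply this to the law of $M$ under each $\mu_P$, and then repeatedly to what remains, $\lceil\log_2(1/\kappa)\rceil$ times. This splits each label into at most $K$ labels satisfying (9), and a leftover label of conditional mass at most $\kappa$. Do the same for $Q$. From now on we use the refined labels. Let $\alpha'$ be their block approximation, and note that $\alpha'\ll\bar\alpha$.

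**Step 2: restoring the moments.** Put $U_P(x)=(\Sigma+\kappa^2\mathrm{Id})^{-1/2}(M(x)-a)$, or $U_P=0$ for a leftover label. Define

$$k_P(x,x')=1+U_P(x)\cdot U_P(x').$$

This kernel integrates to one under $\mu_P$ in each variable, and $|k_P|\le1+L_0$ almost everywhere. For a label that is not leftover,

$$\Big|\int k_P(x,x')M(x')\,d\mu_P(x')-M(x)\Big|=\big|\kappa^2(\Sigma+\kappa^2\mathrm{Id})^{-1/2}U_P(x)\big|\le\kappa\sqrt{L_0}.$$

Define the signed measure

$$\tilde\alpha=\int\big(k_{P(z)}(x,\cdot)\,\mu_{P(z)}\big)\otimes\big(k_{Q(z)}(y,\cdot)\,\nu_{Q(z)}\big)\,d\alpha(z).$$

It has exactly the marginals of $\alpha$. On a box of side $h_0$, a coarse spline is a bilinear form with bounded coefficients in the unrounded monomial vectors. Accounting for rounding and for the leftover labels, each coarse moment of $\alpha-\tilde\alpha$ is at most $K\kappa\,\alpha(\mathcal X)\le\varepsilon^2\alpha(\mathcal X)$ in absolute value.

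For each pair $(P,Q)$, the corresponding block of $\tilde\alpha$ is dominated in absolute value by $(1+L_0)^2$ times that of $\alpha'$. Put

$$L=1+(1+L_0)^2,\qquad\alpha''=\alpha'+(\tilde\alpha-\alpha')/L.$$

Every block of $\alpha''$ is then a positive measure.

**Step 3: passing to vertices.** Write $\alpha'$ or $\alpha''$ as the sum of its non-zero blocks $\alpha_e$. Each block is carried by one box. Its first marginal lies in the span of $\mu_P$ and the coordinates of $U_P\mu_P$, and similarly for its second marginal.

Consider the weights $u_e\ge0$ for which $\sum_eu_e\alpha_e$ has the marginals of $\alpha$. They form a bounded polytope whose equality constraints have rank at most $Kn$. Its vertices have at most $Kn$ non-zero entries, and $u\equiv1$ is a convex combination of them. ∎

### C.2 Construction of the families

Write $\mathcal A=\mathcal A(c,\Delta)$ and $\mathcal B=\mathcal B(c,\Delta)$.

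**Step 1: reduction to simple differences.** Use the levels $\ell=\Delta,2\Delta,4\Delta,\dots$, up to the first one that is at least $\max g$. There are at most $K$ of them. Let $\mathcal J_k$ be the set of coarse splines whose support meets $\bigcup_\ell Z_{\ell,k}$.

For $z\in\mathcal X$, let $\ell(z)$ be the least level with $g(z)\le\ell(z)$. Then $\ell(z)\le\Delta+2g(z)$. Let $k(z)$ be the least $k\le k^*$ with $z\notin Z_{\ell(z),k}$, or $\infty$ if there is none.

Given $\pi\in\mathcal A$, split it according to $(\ell(z),k(z))$. Apply Lemma C.1, with the labels of Lemma B.2, to each part with finite $k$. Leave the other parts unchanged. Summing gives

$$\pi=\pi'+L(\pi''-\pi')+\tau_\pi,\tag{10}$$

where all coarse moments of $\tau_\pi$ have absolute value at most $\varepsilon^2$. The plans $\pi',\pi''$ are convex combinations of *sparse plans*. By this we mean plans obtained by replacing each treated part by one sparse rearrangement.

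Sparse plans have two properties.

- Their gap is at most $K\int\ell(z)\,d\pi\le K\Delta$. Indeed, Lemma B.2(b) gives $g\le K\ell$ almost everywhere for the block approximation of a part of level $\ell$.
- For each $k\le k^*$, they have at most $Km_k$ non-zero coarse moments outside $\mathcal J_k$. Indeed, the parts with $k(z)\le k$ occupy at most $Km_k$ boxes of side $h_0$. All other parts occupy boxes that meet $\bigcup_\ell Z_{\ell,k}$.

Let $K_1$ be twice the factor in the second property. Call $\tau\in\mathcal B$ *simple* if, for every $k\le k^*$, at most $K_1m_k$ of its coarse moments outside $\mathcal J_k$ exceed $\varepsilon^2$ in absolute value.

Mixing with an optimal plan shows that a difference of two plans of gap at most $K\Delta$ lies in $K\mathcal B$. Hence differences of sparse plans become simple after division by $K$. So does $\tau_\pi=(\pi-\pi')+L(\pi'-\pi'')$. Subtracting two instances of (10), we obtain

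$$\sup_{\tau\in\mathcal B}|\theta\cdot\Phi(\tau)|\le K\sup_{\tau\text{ simple}}|\theta\cdot\Phi(\tau)|.\tag{11}$$

**Step 2: short descriptions.** The absolute moments of $\tau\in\mathcal B$ sum to at most 2 at each scale. Therefore, for all $h,u>0$,

$$\Big(\sum_{\iota:\ t_\iota\le h,\ |\langle b_\iota|\tau\rangle|\le u}\Phi(\tau)_\iota^2\Big)^{1/2}\le Ch^{s-d}\sqrt u.\tag{12}$$

In particular, the scales below $\varepsilon^{1/(s-d)}$ contribute at most $C\varepsilon$, and we discard them. There remain at most $K$ scales and $\varepsilon^{-C}$ coordinates.

Let $V_{-1}$ be spanned by the coarse coordinates, together with those whose support has projections of $\mu$-mass and $\nu$-mass both above $1/m_0$. There are at most $Cm_0^2$ such coordinates per scale, so $\dim V_{-1}\le Km_0^2$. All other moments are at most $1/m_0$ in absolute value. By (12), $\Phi(\mathcal B)$ lies within $C\varepsilon$ of $V_{-1}$.

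For $0\le k\le k^*$, let $V_k$ be spanned by the coordinates in $\mathcal J_k$ of scale at least $h_k$. Lemma B.2(a) gives

$$\dim V_k\le K\varepsilon^{-\eta}N_k.$$

Let $\tau$ be simple, and consider its coordinates outside $V_k$. Discard the moments of size at most $\varepsilon^2$. At scales below $h_k$, also discard those of size at most $1/m_k$. By (12), the error is at most $C\varepsilon$.

At most $Km_k$ coordinates survive. At scales at least $h_k$ this is the definition of simplicity, and each smaller scale retains at most $2m_k$. Round the survivors with total error at most $\varepsilon$. We obtain a vector $f_k(\tau)$, taking at most $e^{Km_k}$ values, with

$$\operatorname{dist}\big(\Phi(\tau)-f_k(\tau),V_k\big)\le C\varepsilon.\tag{13}$$

Define $f_{k^*+1}$ from $f_{k^*}$ by also rounding and recording the coordinates in $V_{k^*}$. Since $N_{k^*}\le m_{k^*}$, it takes at most $\exp(K\varepsilon^{-\eta}m_{k^*})$ values. It satisfies (13) with $V_{k^*+1}=\{0\}$.

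**Step 3: chaining.** Chaining has been combined with bandit experimental design by Katz-Samuels et al. (2020). Here each link of the chain receives its own design.

For each attained value of $(f_0,\dots,f_k)$, choose one simple representative. Write $\tau^{[k]}$ for the representative associated with $\tau$. As $\tau$ ranges over the simple elements, put

$$\mathcal D_0=\{\tau^{[0]}\},\qquad\mathcal D_k=\big\{\tfrac12(\tau^{[k]}-\tau^{[k-1]})\big\}\quad(1\le k\le k^*+1).$$

These sets lie in $\mathcal B$. The elements $\tau^{[k]}$ and $\tau^{[k-1]}$ share the value of $f_{k-1}$, so by (13) the set $\Phi(\mathcal D_k)$ lies within $C\varepsilon$ of $V_{k-1}$.

Take $D_k=\max(1,\dim V_{k-1})$. Then $D_0\log(2|\mathcal D_0|)\le Km_0^3$, and for $k\ge1$,

$$D_k\log(2|\mathcal D_k|)\le K\varepsilon^{-2\eta}m_{k-1}(1+N_{k-1}).$$

Lemma A.1 proves (i). Finally, $\|\Phi(\tau-\tau^{[k^*+1]})\|_2\le C\varepsilon$. Telescoping the representatives and applying (11) proves (ii).

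### C.3 The case $d/2<s\le d$

Keep $m_0=h_0^{-d}$. With bounded densities, scale $t$ contributes norm at most $Ct^{s-d/2}$. So $\Phi(\mathcal B)$ lies within $C\varepsilon$ of the span of the coarse coordinates, which has dimension at most $Cm_0^2$.

At a coarse scale $t$, the moments of size at most $1/m_0$ contribute at most $t^{s-d}\sqrt{2/m_0}\le\sqrt2\,\varepsilon$. At most $Km_0$ other coarse moments remain. Rounding them shows that $\Phi(\mathcal B)$ has a $K\varepsilon$-net $\Phi(\mathcal D_0)$, with $\mathcal D_0\subset\mathcal B$ and $|\mathcal D_0|\le e^{Km_0}$. Since $m_0^3=\varepsilon^{-\gamma_0}$, this single family satisfies (i) and (ii). ∎

## Appendix D. Regret Bounds

### D.1 Proof of Lemma 3.2

Put $\lambda=\log(2|\mathcal D|/\delta)$, $n=\lceil\lambda D\varepsilon^{-2}\rceil$ and $G_0=\lambda\mathrm{Id}$. At step $t$, query an element whose feature $v_t\in\Phi(\mathcal D)$ maximises $\|v\|_{G_{t-1}^{-1}}$. Set $G_t=G_{t-1}+v_tv_t^\top$. These choices do not depend on the answers $Y_t$.

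Following Vakili et al. (2021b), split the determinant between the given subspace and its orthogonal complement. Fischer's inequality gives

$$\log\det(G_n/\lambda)\le D\log\Big(1+\frac{Cn}{\lambda D}\Big)+\frac{Cn\varepsilon^2}\lambda\le CD\log(1/\varepsilon).$$

Let $u=\max_{v\in\Phi(\mathcal D)}\|v\|^2_{G_n^{-1}}$, and note that $u\le C$. The left side equals $\sum_t\log(1+\|v_t\|^2_{G_{t-1}^{-1}})$, which is at least $n\log(1+u)$. Hence $\lambda u\le C\varepsilon^2\log(1/\varepsilon)$.

Let $\theta^*$ be a coefficient vector of $c^*$, and estimate $\theta^*\cdot v$ by $v^\top G_n^{-1}\sum_tv_tY_t$. The bias is at most $\sqrt{\lambda u}\,\|\theta^*\|_2$. The noise is $2\sigma^2u$-sub-Gaussian, because its weights are fixed in advance. By a union bound, with probability at least $1-\delta$ it is at most $2\sigma\sqrt{\lambda u}$ for every $v\in\Phi(\mathcal D)$. ∎

### D.2 Proof of Theorem 4.1

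With probability at least $1-\delta$, all estimates in all phases are accurate. We work on this event. Write $\mathcal A_i=\mathcal A(\hat c_i,\Delta_i)$ and $\mathcal B_i=\mathcal A_i-\mathcal A_i$.

By density, step 4 finds a cost. This cost agrees with $c^*$ within $3K_0\varepsilon_i$ on every family. For large $C_1$, Proposition 3.1(ii) gives

$$\sup_{\tau\in\mathcal B_i}|\langle c^*-\hat c_{i+1}|\tau\rangle|\le K\varepsilon_i\le\Delta_i/8.\tag{14}$$

We prove by induction that

$$\sup_{\tau\in\mathcal B_i}|\langle c^*-\hat c_i|\tau\rangle|\le\Delta_i/4.\tag{15}$$

This holds for $i=0$ by the choice of $\Delta_0$. Assume it for $i$, and let $\hat\pi$ be optimal for $\hat c_i$. If $\pi$ has gap $G$ for $\hat c_i$, then convexity gives

$$\pi-\hat\pi\in\max(1,G/\Delta_i)\,\mathcal B_i.\tag{16}$$

When $G>\Delta_i$, (14)–(16) imply $\langle\hat c_{i+1}|\pi-\hat\pi\rangle\ge5G/8>\Delta_{i+1}$. Therefore $\mathcal A_{i+1}\subset\mathcal A_i$, and (14) proves (15) for $i+1$.

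By (15) and (16), every plan satisfies $\langle c^*|\pi-\hat\pi\rangle\ge-\Delta_i/4$. Plans in $\mathcal A_i$ also satisfy $\langle c^*|\pi-\hat\pi\rangle\le5\Delta_i/4$. So every plan played in phase $i$ has true gap at most $3\Delta_i/2$.

By Proposition 3.1(i) and Lemma 3.2, the length of phase $i$ is at most

$$K\varepsilon_i^{-2-\bar\gamma-2\eta}\log(2/\delta)\le C\Delta_i^{-2-\gamma}\log(2/\delta),$$

where $\gamma=\bar\gamma+\eta'$ and $\eta$ is small enough. For any $\Delta>0$, separate the phases with $\Delta_i\le\Delta$ from the others. This gives

$$\mathcal R_T\le\tfrac32T\Delta+C\Delta^{-1-\gamma}\log(2/\delta).$$

Take $\Delta=T^{-1/(2+\gamma)}$ and use $\rho(\gamma)\le\rho(\bar\gamma)+\eta'$. ∎

## Appendix E. Lower Bounds

Fix a smooth function $\chi_1:\mathbb R\to[0,1]$, supported in $(-\frac12,\frac12)$ and equal to one on $[-\frac14,\frac14]$. Put $\chi(x)=\prod_{i\le d}\chi_1(x_i)$ and $\bar\chi=\int\chi$. A *bump of width $h$* is a translate of $\chi(x/h)\chi(y/h)$.

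For $h\le1$, a signed sum of $N$ bumps of width $h$ with disjoint supports has $H^s$ norm at most

$$C\sqrt N\,h^{d-s}.\tag{17}$$

This follows by scaling for integer $s$, and by interpolation for other $s$.

### E.1 Proof of Theorem 5.1(i)

We apply the change of measure of Auer et al. (2002) to each source cube.

Divide $[0,1]^d$ into $m=h^{-d}$ equal cubes, where $1/h$ is an integer. Let $\chi_{ij}$ be the bump centred in the product of cubes $i$ and $j$. Draw $J_1,\dots,J_m$ independently and uniformly from $\{1,\dots,m\}$, and put

$$c^*=-\varepsilon\sum_i\chi_{iJ_i},\qquad\varepsilon=\kappa h^{s-d/2}.$$

By (17), $c^*\in\mathcal F_s$ for a small constant $\kappa$.

For each distinct destination $j$ among the $J_i$, match it to one source $i$ with $J_i=j$. Extend this to a permutation, and use product measures on the matched cubes. The expected number of distinct destinations is at least $m/2$. So the expected optimal cost is at most $-\varepsilon\bar\chi^2/2$.

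Put $a_{ij}(\pi)=m\langle\chi_{ij}|\pi\rangle$, so that $a_{ij}\ge0$ and $\sum_ja_{ij}\le1$. Fix $i$ and all destinations other than $J_i$. Let $\mathbb P_j$ be the law of the interaction when $J_i=j$, and let $\mathbb P_0$ be its law when bump $i$ is deleted. The chain rule gives

$$\frac1m\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=\frac{\varepsilon^2}{2\sigma^2m^3}\,\mathbb E_0\sum_{t,j}a_{ij}(\pi_t)^2\le\frac{\varepsilon^2T}{2\sigma^2m^3}.$$

By the inequalities of Pinsker and Jensen,

$$\frac1m\sum_j\mathbb E_j\Big[\frac1T\sum_ta_{ij}(\pi_t)\Big]\le\frac1m+\frac\kappa{2\sigma}\sqrt{Th^{2s+2d}}.$$

Choose $1/h=\lceil CT^{1/(2s+2d)}\rceil$, with $C$ so large that the right side is at most $\bar\chi^2/4$. Averaging over $i$ and the other destinations gives

$$\mathbb E\mathcal R_T\ge\varepsilon T\bar\chi^2/4\ge C^{-1}T^{\frac{2s+5d}{4s+4d}}.\qquad∎$$

### E.2 Proof of Theorem 5.1(ii)

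As in Shamir (2013), we combine independent signs with a quadratic penalty that makes informative actions expensive.

**Construction.** Let $6\le n\le1/h$, with $n$ and $1/h$ even integers. Let $\mu$ be uniform. Under $\nu$, the coordinates are independent, $y_1$ is uniform on $[0,1]$, and each other coordinate is uniform on $\{h/2,3h/2,\dots,1-h/2\}$. Define

$$\vartheta(y)=h^{d-1}y_1+\sum_{i=2}^dh^{i-2}(y_i-h/2).$$

By expansion in base $1/h$, the grid cubes of side $h$ can be numbered $R_v$, $0\le v<h^{-d}$, so that $\nu$-almost everywhere on $R_v$,

$$\vartheta\in L_v:=[vh^d,(v+1)h^d).$$

Divide the source cube into $nh^{1-d}$ *columns*, of length $1/n$ in the first coordinate and $h$ in the others. Let $X_{uv}$ be the part of column $u$ where $nx_1\bmod1\in L_v$. There are $N=nh^{1-2d}$ of these *tiles*, each of mass $1/N$.

Let $\chi_{uv}$ be the bump of width $h$ centred at the centre of $X_{uv}\times R_v$. These bumps have disjoint supports, because $h\le1/n$.

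Fix a smooth 1-periodic function $\Upsilon$ with $\frac13\operatorname{dist}(\cdot,\mathbb Z)^2\le\Upsilon\le\operatorname{dist}(\cdot,\mathbb Z)^2$, such as a rescaled squared sine. For independent uniform signs $\omega_{uv}$, put

$$c^*=c_0+\varepsilon\sum_{u,v}\omega_{uv}\chi_{uv},\qquad c_0=\frac{\bar\chi\varepsilon}{32h^{2d}}\,\Upsilon\big(nx_1-\vartheta(y)\big).$$

The coefficients of $\vartheta$ are at most one, so by (17),

$$\|c^*\|_{H^s}\le C\varepsilon\big(h^{-2d}n^s+\sqrt N\,h^{d-s}\big).\tag{18}$$

**A good plan.** Pair the columns, and pair consecutive values of $v$. For a pair $u,u'$ and a pair $v,v'$, there are four tiles. Send the two tiles of column $u$ to $R_v$ and the two of column $u'$ to $R_{v'}$, or do the reverse, using product measures. Any collection of these choices gives a coupling. On it $c_0\le\bar\chi\varepsilon/8$, because the two phases differ by at most $2h^d$.

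Both tiles of column $u$ lie within $3h^d/(2n)\le h/4$ of the centre of $X_{uv}$ in the first coordinate. When they are sent to $R_v$, the mean of $\chi_{uv}$ is therefore $\bar\chi$, and all other bumps vanish. Also,

$$\mathbb E\min(\omega_{uv}+\omega_{u'v'},\ \omega_{uv'}+\omega_{u'v})=-3/4.$$

Making the better choice in each of the $N/4$ groups gives

$$\mathbb E\min_\pi\langle c^*|\pi\rangle\le\frac{\bar\chi\varepsilon}8-\frac N4\cdot\frac2N\cdot\frac34\,\bar\chi\varepsilon=-\frac{\bar\chi\varepsilon}4.\tag{19}$$

**The price of information.** Suppose a plan puts mass $M/N$ on the support of $\chi_{uv}$, with $M\ge6$. The source projection of this support spans at most one period in $x_1$. Its points whose phase is within $Mh^d/6$ of $L_v$, modulo one, have $\mu$-mass at most

$$(1+M/3)/N\le M/(2N).$$

So at least half of the mass $M/N$ pays $c_0\ge\varepsilon M^2/C$. Summing over the disjoint supports, and treating $M<6$ trivially, we obtain

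$$\sum_{u,v}\langle\chi_{uv}|\pi\rangle^2\le\frac CN\Big(1+\frac{\langle c_0|\pi\rangle}\varepsilon\Big).\tag{20}$$

**Testing the signs.** Fix a bump $i=(u,v)$ and condition on all other signs. Let $\mathbb P_\pm$ be the two resulting laws of the interaction. Put

$$S_i=\sum_t\langle\chi_i|\pi_t\rangle,\qquad Q_i=\tfrac12(\mathbb E_++\mathbb E_-)\sum_t\langle\chi_i|\pi_t\rangle^2 .$$

The quantity $H^2=\int(\sqrt{d\mathbb P_+}-\sqrt{d\mathbb P_-})^2$ is at most the KL divergence in either direction. Averaging the two gives $H^2\le2\varepsilon^2Q_i/\sigma^2$. By Cauchy–Schwarz,

$$|\mathbb E\,\omega_iS_i|\le\tfrac12\sqrt{2(\mathbb E_+S_i^2+\mathbb E_-S_i^2)}\;H\le\sqrt{2T}\,\varepsilon Q_i/\sigma.$$

Average over the other signs and sum over $i$. With $G=\mathbb E\sum_t\langle c_0|\pi_t\rangle\ge0$, inequalities (19) and (20) give

$$\mathbb E\mathcal R_T\ge G+\frac{\bar\chi\varepsilon T}4-\frac{C\varepsilon\sqrt T}N\,(\varepsilon T+G).$$

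Thus $\mathbb E\mathcal R_T\ge\bar\chi\varepsilon T/8$ whenever $\varepsilon\sqrt T/N$ is below a small constant.

**Parameters.** Put

$$a=\frac{2s-1}{2s^2-s-2d},\qquad b=\frac{2s-1-4d}{2s^2-s-2d}.$$

Then $0\le b<a$, and

$$2da+sb=1,\qquad(2s-1)a+b=2,\qquad(2d-1)a+b=\gamma_-/2.$$

Set $\varepsilon_0=T^{-1/(2+\gamma_-)}$, and choose

$$1/h=6\lceil\varepsilon_0^{-a}\rceil,\qquad n=6\lceil\varepsilon_0^{-b}\rceil,\qquad\varepsilon=\kappa\varepsilon_0.$$

The first two identities bound (18) by $C\kappa$. The third gives $\varepsilon\sqrt T/N\le\kappa$. For a small constant $\kappa$, all the costs therefore belong to $\mathcal F_s$, and

$$\mathbb E\mathcal R_T\ge C^{-1}\varepsilon_0T=C^{-1}T^{\rho(\gamma_-)}.\qquad∎$$
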